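\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dimension free convexity of high quantiles for linear combinations of independent random variables with regular power-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be independent, with densities of bounded variation and power-type tails of exponent greater than $1$. Suppose that in the right tail the logarithmic derivative of each density obeys two-sided bounds, and that all bounds are uniform in the index. We prove that there is a level $\delta_0>0$, not depending on $n$, such that for $\delta\leq\delta_0$ the upper $\delta$-quantile of $\sum a_jX_j$ is a convex function of $a\in[0,\infty)^n$. It is convex on $\R^n$ if the left tails are regular in the same sense. Symmetry, identical distribution and finite variance are not needed. At these levels Value-at-Risk is therefore exactly subadditive, and in the two-sided case the product measure has floating bodies in the sense of Dupin. The conclusion can fail at exponent $1$, without the condition on the derivative, or without a restriction on $\delta$.
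\end{abstract}

\tableofcontents

\section{Introduction}

In \cite{Fr}, Fresen studied the quantiles
\[
Q_\delta(a)=\inf\left\{t\in\R:\PP\left\{\sum_{j=1}^na_jX_j>t\right\}\leq\delta\right\}
\]
of linear combinations of independent random variables with power-type tails, a setting in which moment estimates lose too much information. One of his methods is geometric. He compares $Q_\delta$ with a norm, defined through the expected convex hull of a Poisson sample, and then uses the triangle inequality to pass from vectors in $\{0,1\}^n$ to general coefficients. A substitute is needed because a quantile, unlike an $L_p$ norm, has no evident reason to satisfy
\begin{equation}\label{sub}
Q_\delta(a+a')\leq Q_\delta(a)+Q_\delta(a')
\end{equation}
Our subject is the validity of (\ref{sub}) itself, with constant $1$. Since $Q_\delta$ is positively homogeneous, this is the same as convexity.

The inequality has several readings. Geometrically it says that $Q_\delta$ is the support function of the convex floating body of the law of $(X_j)_1^n$, which is also a central region for halfspace depth; see \cite{NSW}, and see \cite{GKKMR} for the role of such bodies in the theory of heavy tailed random polytopes. In optimization it says that a linear chance constraint defines a convex set. In risk theory $Q_\delta$ is Value-at-Risk, and (\ref{sub}) is the one axiom of coherence \cite{ADEH} that Value-at-Risk can violate.

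The classical cases of (\ref{sub}) rely on symmetry. It holds for $\delta<1/2$ when the law is elliptical, or symmetric $\alpha$-stable with $\alpha\geq1$, since then all linear functionals have the same distribution up to scale. It holds for symmetric convex bodies by a theorem of Meyer and Reisner \cite{MR}, also due to Ball, and for symmetric $\kappa$-concave measures with $\kappa>-1$ by Bobkov \cite{Bob}. The joint density of two or more i.i.d.\ variables with power tails is not even quasi-concave, so these last two theorems do not apply to it. For certain convolutions of symmetric stable and log-concave laws, Ibragimov \cite{Ibr} obtained the weaker property of monotonicity under majorization.

For general heavy tailed laws there are asymptotic results. If the $X_j$ are i.i.d.\ and non-negative with a regularly varying tail of index $\alpha$, then for fixed $n$ and $a\in[0,\infty)^n$,
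\[
\lim_{\delta\rightarrow0}\frac{Q_\delta(a)}{Q_\delta(1,0,\dots,0)}=\left(\sum_{j=1}^na_j^\alpha\right)^{1/\alpha}
\]
and the limit is convex when $\alpha\geq1$. See \cite{DJSSV} for asymptotic subadditivity, \cite{CCLTY} for recent results with unequal tails, and \cite{GH} for related questions on the shape of $Q_\delta$ at extreme levels. However, functions with a convex limit need not be convex. Nor is the limit uniform in $n$: when $\alpha>2$, at any fixed level $\delta$ there are coefficients for which the quantile is governed by one large summand, others for which it is governed by the normal distribution, and others for which the two effects compete, as in Nagaev's work \cite{Nag}.

\medskip

This paper makes two contributions:

\medskip

\noindent $i.$ We prove (\ref{sub}) for all $\delta\leq\delta_0$, where $\delta_0$ depends neither on the coefficients nor on the dimension. The variables are independent with regular power-type tails of exponent greater than $1$, in the sense of Section \ref{main}, and a coefficient may be negative provided that the corresponding left tail is regular too. We know of no published result of this kind for a general class of heavy tailed laws.

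\medskip

\noindent $ii.$ Under the same assumptions we give, in Section \ref{tools}, a dimension free lower bound for the second derivative of a small tail probability with respect to the coefficients. It is valid in all three of the regimes just described, and also when the variance is infinite.

\medskip

The expression for this second derivative in terms of a conditional second moment is known; see Gouri\'eroux, Laurent and Scaillet \cite{GLS}. Separating large summands and applying Cram\'er's transform to the others is the standard approach to large deviations \cite{Nag}, and integrating out one large summand is in the spirit of \cite{AK}. The work here lies in controlling the sign of a quadratic form in arbitrarily many variables.

\section{Main result\label{main}}

For $q>1$ and $L\geq2$, write $X\in\mathcal{P}(q,L)$ if the random variable $X$ has a density $f$ such that

\medskip

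\noindent (P1) the total variation of $f$ on $\R$ is at most $L$,

\smallskip

\noindent (P2) $\PP\{|X|>sx\}\leq Ls^{-q}\,\PP\{|X|>x\}$ for all $s,x\geq1$,

\smallskip

\noindent (P3) on $[L,\infty)$, $f$ is continuously differentiable, $f(x)\geq x^{-L}$, and
\[
q+1\leq-\frac{xf'(x)}{f(x)}\leq L
\]

For example, let $f$ have bounded variation and satisfy $xf'(x)/f(x)\rightarrow-1-\alpha$ as $x\rightarrow\infty$, with $\alpha>1$. Suppose that the left tail either satisfies the same condition, with its own exponent greater than $1$, or is at most a constant times the right tail. Then $X\in\mathcal{P}(q,L)$ for suitable $q$ and $L$. This covers the Pareto, Student, Fr\'echet and inverse gamma laws with finite mean. It also covers the non-negative model laws of \cite{Fr}, whose tails are of order $t^{-\alpha}$ and $t^{-\alpha}(\ln t)^{\alpha}$ with $\alpha>1$.

\begin{theorem}\label{thm}
For all $q>1$ and $L\geq2$ there exists $\delta_0=\delta_0(q,L)>0$ with the following property. Let $n\in\mathbb{N}$, let $(X_j)_1^n$ be independent random variables in $\mathcal{P}(q,L)$, and let
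\[
\mathcal{C}=\left\{a\in\R^n:a_j\geq0\text{ for every $j$ such that }-X_j\notin\mathcal{P}(q,L)\right\}
\]
Then for all $0<\delta\leq\delta_0$ and all $a,a'\in\mathcal{C}$,
\[
Q_\delta(a+a')\leq Q_\delta(a)+Q_\delta(a')
\]
with equality only if one of $a,a'$ is a non-negative multiple of the other. Moreover, the set $\{a\in\mathcal{C}:\Pi(a)\leq\delta_0\}$ is convex and $\Pi$ is strictly convex on it, where
\[
\Pi(a)=\PP\left\{\sum_{j=1}^na_j(X_j-\E X_j)>1\right\}
\]
\end{theorem}

\underline{Notation and conventions:} $C$, $c$, $C_1$ etc.\ are positive numbers depending only on $q$ and $L$, and those without a numerical subscript may change from line to line. We do not compute them, or $\delta_0$. We write $\E[\xi;A]$ for $\E(\xi\one_A)$, and $(a_{[j]})_1^n$ for the non-increasing rearrangement of $a$.

\medskip

The first consequence is a form of the reduction to equal coefficients in \cite[Section 3.2]{Fr} in which no constant is lost and the level is unchanged.

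\begin{corollary}
Let $(X_j)_1^n$ be i.i.d., non-negative and in $\mathcal{P}(q,L)$, and let $0<\delta\leq\delta_0$. Let $t_k$ be the upper $\delta$-quantile of $X_1+\dots+X_k$, with $t_0=0$. For all $a\in[0,\infty)^n$,
\[
\max_{1\leq k\leq n}\frac{t_k}{k}\sum_{j=1}^ka_{[j]}\leq Q_\delta(a)\leq\sum_{k=1}^n(t_k-t_{k-1})a_{[k]}
\]
\end{corollary}

\begin{proof}
We may assume that $a_1\geq\dots\geq a_n$, and we set $a_{n+1}=0$. For the upper bound apply (\ref{sub}) to $a=\sum_k(a_k-a_{k+1})\one_{\{1,\dots,k\}}$. For the lower bound, replace the last $n-k$ coordinates by $0$ and then average over permutations of the first $k$. Neither step increases $Q_\delta$.
\end{proof}

\begin{corollary}
Let $(X_j)_1^n$ be independent with $X_j,-X_j\in\mathcal{P}(q,L)$, and let $0<\delta\leq\delta_0$. Then the upper $\delta$-quantile of $|\sum a_j(X_j-\E X_j)|$ is a norm in $a\in\R^n$. The set
\[
K_\delta=\left\{x\in\R^n:\langle a,x\rangle\leq Q_\delta(a)\text{ for all }a\in\R^n\right\}
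\]
is a convex body with a unique supporting hyperplane at each boundary point, and every hyperplane that cuts off probability $\delta$ supports it. Thus $K_\delta$ is a floating body in the sense of Dupin.
\end{corollary}

\begin{proof}
Assume that $\E X_j=0$. The first quantile is the gauge of the symmetric set $\{a:\Pi(a)+\Pi(-a)\leq\delta\}$, which is convex by Theorem \ref{thm}. It is positive for $a\neq0$ because $\sum a_jX_j$ has a density.

Being sublinear, $Q_\delta$ is the support function of $K_\delta$. The interior of $K_\delta$ is nonempty since $Q_\delta(a)+Q_\delta(-a)>0$ for $a\neq0$. Two different unit outer normals at one point would give equality in (\ref{sub}), which is excluded. Finally, strict convexity of $\Pi$ along rays shows that for $a\neq0$ the equation $\PP\{\sum a_jX_j>t\}=\delta$ has at most one positive solution. All solutions are at least $Q_\delta(a)$, which is a solution and is positive (see Section \ref{final}).
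\end{proof}

\medskip

Since $\delta_0$ does not depend on $n$, one can also pass to limits.

\begin{corollary}
For each $\alpha\in(1,2)$ there exists $\delta_1(\alpha)>0$ such that for every $\alpha$-stable random vector in any $\R^d$, symmetric or not, $Q_\delta$ is convex on $\R^d$ for all $0<\delta<\delta_1(\alpha)$.
\end{corollary}

\begin{proof}
Let $\xi$ have a smooth positive density proportional to $x^{-1-\alpha}$ near $+\infty$ and to $|x|^{-3}$ near $-\infty$. Then $\xi,-\xi\in\mathcal{P}(\alpha,L)$ for some $L$, and we set $\delta_1=\delta_0(\alpha,L)$. The class of random vectors satisfying (\ref{sub}) for all $a,a'$ and all $\delta<\delta_1$ is closed under affine maps. It is also closed under weak limits, because quantiles converge at all but countably many levels and $Q_\delta$ is right continuous in $\delta$. By Theorem \ref{thm} it contains every vector of independent copies of $\xi$, and by the stable limit theorem it contains every vector of i.i.d.\ totally skewed $\alpha$-stable variables. Affine images of the latter give all $\alpha$-stable vectors with finitely supported spectral measure \cite[Section 2.3]{ST}. The general case follows by approximating the spectral measure.
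\end{proof}

\bigskip

\underline{Remarks on the assumptions.} In each example $X_1$ and $X_2$ are i.i.d.

\medskip

\noindent $i.$ \emph{The exponent must exceed $1$.} This example is well known. If $\PP\{X_1>x\}=1/x$ for $x\geq1$, then $\PP\{X_1+X_2>t\}=2t^{-1}+2t^{-2}\ln(t-1)$ for $t\geq2$. Hence $Q_\delta(1,1)>2/\delta=Q_\delta(1,0)+Q_\delta(0,1)$ for all $\delta\in(0,1)$.

\medskip

\noindent $ii.$ \emph{Bounds on the tail, or even two-sided bounds on the density, are not enough.} Let $q>1$ and $\omega>2(q-1)$, and let $f(x)$ be proportional to $x^{-q-1}(2+\sin(\omega\ln x))$ on $[1,\infty)$. For $s<1$, the second derivative of $\phi(s)=\PP\{sX_1>1\}$ is a positive multiple of
\[
s^{q-2}\left[(q-1)(2-\sin(\omega\ln s))-\omega\cos(\omega\ln s)\right]
\]
This is negative at $s_k=e^{-2\pi k/\omega}$, and $\phi(s_1s)=s_1^q\phi(s)$. So there exist $h,\gamma\in(0,1)$ such that $\phi((1+h)s_k)+\phi((1-h)s_k)\leq(2-\gamma)\phi(s_k)$ for all $k\geq1$. For fixed $y_1,y_2>0$ we have
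\[
\PP\{s(y_1X_1+y_2X_2)>1\}=(1+o(1))\left(\phi(sy_1)+\phi(sy_2)\right)\hspace{1cm}(s\rightarrow0)
\]
Indeed, the event occurs if one term exceeds $1$; it requires that one term exceed $1-r$ or that both exceed $r$, for any small $r>0$; and $s\phi'(s)/\phi(s)$ is bounded. It follows that $Q_\delta(1+h,1-h)=Q_\delta(1-h,1+h)\leq1/s_k<Q_\delta(1,1)$ along a sequence of levels tending to $0$.

\medskip

\noindent $iii.$ \emph{The level must be restricted, even for symmetric laws.} Let $X_1$ be symmetric with $\PP\{|X_1|>t\}=(1+t)^{-q}$, $q>2$. As $\delta\uparrow1/2$, $Q_\delta(1,s)/(1/2-\delta)$ tends to the reciprocal of the density of $X_1+sX_2$ at $0$. For $s\geq0$ this is a multiple of $N(s)=1/\E(1+s|X_2|)^{-q-1}$, and
\[
N''(0+)=\frac{2(q+1)}{q-1}\left(\frac{q+1}{q-1}-\frac{q+2}{q-2}\right)<0
\]
So $Q_\delta$ is not convex when $\delta<1/2$ is close to $1/2$.

\section{Second derivatives of tail probabilities\label{tools}}

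In this section $1<q<2$, and $(X_j)_1^n$ are independent variables in $\mathcal{P}(q,L)$ with mean zero. Fix $a\in(0,\infty)^n$ and $b\in\R^n$, and set
\[
Z_j=a_jX_j\hspace{1.5cm}S=\sum_{j=1}^nZ_j\hspace{1.5cm}Y=\sum_{j=1}^nb_jZ_j
\]
The sizes of the summands are measured by
\[
v_j(\theta)=\E\min\{\theta^2Z_j^2,1\}\hspace{1.2cm}v_j=v_j(1)\hspace{1.2cm}p_j=\PP\{Z_j>1\}\leq v_j
\]
and we write
\[
V(\theta)=\sum v_j(\theta),\quad V=V(1),\quad\Lambda=\sum p_j,\quad B=\sum b_j^2v_j,\quad W=\sum b_j^2p_j
\]
The main estimate is the following. Its left side is the second derivative, in the direction $Y$, of a smoothed tail probability of $S$.

\begin{proposition}\label{key}
There exists $V_0=V_0(q,L)\in(0,1)$ such that if $V\leq V_0$, then for every smooth probability density $\varphi$ supported in $[1,2]$,
\[
\E\left[Y^2\varphi'(S)\right]\geq c\,(W+\Lambda B)
\]
\end{proposition}

\subsection{Estimates for a single variable}

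\begin{lemma}\label{single}
Let $X\in\mathcal{P}(q,L)$ have mean zero, let $X'$ be an independent copy of $X$, and let $\psi(r)=\E\min\{r^2X^2,1\}$. For $s\geq1$ and $r,x>0$,
\begin{align}
&\PP\{X>x\}\leq Cs^L\,\PP\{X>sx\},\qquad\PP\{X>s\}\geq cs^{-L}\label{a1}\\
&c\min\{r^2,1\}\leq\psi(r)\leq Cr\label{a2}\\
&\psi(sr)\geq cs^q\psi(r)\quad\text{if }sr\leq1\label{a3}\\
&\E\min\{r^2X^2,r|X|\}\leq C\psi(r)\quad\text{if }r\leq1\label{a4}
\end{align}
Moreover, there exists $r_0=r_0(q,L)\in(0,1)$ with $\psi(r_0)\leq1/4$ such that for $r\leq r_0$,
\begin{equation}\label{a5}
\E\left[1-\cos(y(X-X'));\,|X|,|X'|\leq1/r\right]\geq
\begin{cases}
cy^2r^{-2}\psi(r)&:\ |y|\leq r\\
c\psi(|y|)&:\ |y|\geq r
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By (P3), $f(sy)\geq s^{-L}f(y)$ for $y\geq L$. This gives the first part of (\ref{a1}) for $x\geq L$. The rest of (\ref{a1}) follows from $\PP\{X>sL\}\geq cs^{-L}$.

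Let $G(x)=\PP\{|X|>x\}$. Then $G(1)\geq c$, which gives the lower bound in (\ref{a2}). By (P2), $G(x)\leq Lx^{-q}$ for all $x>0$. If $R=1/(sr)\geq1$ then, since $q<2$,
\begin{align*}
\psi(r)=\int_0^12yG(syR)\,dy&\leq Ls^{-q}\int_0^{1/R}2y(yR)^{-q}dy+Ls^{-q}\int_{1/R}^12yG(yR)\,dy\\
&\leq Cs^{-q}\left(R^{-2}+\psi(sr)\right)\leq Cs^{-q}\psi(sr)
\end{align*}
This is (\ref{a3}), and taking $s=1/r$ gives the upper bound in (\ref{a2}). For (\ref{a4}), use (P2) to get $\E[r|X|;r|X|>1]=G(1/r)+\int_1^\infty G(s/r)\,ds\leq CG(1/r)$.

For (\ref{a5}), let $A=\{|X|\leq1/r\}$ and $s_0=(2L)^{1/q}$. If $r\leq1/s_0$ then by (P2),
\[
G(1/r)\leq\PP\{1/(s_0r)<|X|\leq1/r\}\leq s_0^2r^2\E[X^2;A]
\]
so $r^2\E[X^2;A]\geq c\psi(r)$. Since $\E X=0$, (\ref{a4}) gives $r|\E[X;A]|\leq C\psi(r)$. By (\ref{a2}), if $r_0$ is small enough then for $r\leq r_0$,
\[
r^2\E\left[(X-X')^2;|X|,|X'|\leq1/r\right]=2r^2\left(\PP(A)\E[X^2;A]-\E[X;A]^2\right)\geq c\psi(r)
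\]
As $1-\cos x\geq x^2/4$ for $|x|\leq2$, this proves (\ref{a5}) for $|y|\leq r$. Applied with $|y|$ in place of $r$, it also covers $r\leq|y|\leq r_0$.

Let $|y|>r_0$. The event $|X|,|X'|\leq1/r_0$ has probability at least $1/2$. For any $x'$, the set of $x\in[-1/r_0,1/r_0]$ with $\mathrm{dist}(y(x-x'),2\pi\mathbb{Z})\leq\gamma$ has measure at most $C\gamma$, and $f\leq L$ by (P1). Taking $\gamma$ to be a small constant shows that the left side of (\ref{a5}) is at least $c$.
\end{proof}

\medskip

When $V$ is small enough, Lemma \ref{single} gives, for $\theta\geq1$,
\begin{equation}\label{basic}
cv_j\leq a_j\leq C\sqrt V,\qquad a_j\leq Cp_j^{1/L},\qquad\PP\{Z_j>1/\theta\}\leq C\theta^Lp_j
\end{equation}
It also gives $\E\min\{Z_j^2,|Z_j|\}\leq Cv_j$. Splitting each $Z_j$ at $|Z_j|=1$ and centering both parts, we see that any sum $S'$ of a subfamily of the $Z_j$ satisfies
\begin{equation}\label{L1}
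\E|S'|\leq\sqrt V+CV\leq C\sqrt V
\end{equation}

\subsection{Marking the large summands}

Let $\eps\in(0,1/200]$. Its value will be fixed in Lemma \ref{unmarked} in terms of $q$ and $L$. Constants $C_\eps$ and $c_\eps$ may depend on $\eps$, whereas $C$ and $c$ do not. We always assume that $V$ is small enough in terms of $q,L,\eps$. We write $o(1)$ for a quantity whose absolute value is bounded by a function of $(q,L,\eps,V)$ that tends to $0$ with $V$, and $o(x)$ for $o(1)x$.

Let $g_j$ be the density of $Z_j$. Since $La_j\leq\eps/2$, (P3) gives $q+1\leq-xg_j'(x)/g_j(x)\leq L$ for $x\geq\eps/2$. Integrating, $qp_j\leq g_j(1)\leq Lp_j$, and
\begin{equation}\label{dens}
g_j(x)\geq cp_j\quad(1/2\leq x\leq5/2),\qquad x^2g_j(x)+x^3|g_j'(x)|\leq C_\eps p_j\quad(x\geq\eps/2)
\end{equation}
If $S'$ is the sum of a subfamily containing $Z_j$, then
\begin{equation}\label{big}
\E\left[Z_j^2;\,|Z_j|>\eps/2,\ 1/2\leq S'\leq2\right]\leq C_\eps\left(p_j+\sqrt Vv_j\right)
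\end{equation}
On $\{Z_j>\eps/2\}$ this follows from (\ref{dens}) by conditioning on $S'-Z_j$. On $\{Z_j<-\eps/2\}$ the event requires $S'-Z_j\geq|Z_j|$, which by (\ref{L1}) has conditional probability at most $C\sqrt V/|Z_j|$ given $Z_j$, and $\E[|Z_j|;|Z_j|>\eps/2]\leq C_\eps v_j$. In particular $Y^2\varphi'(S)$ is integrable.

Fix a smooth non-increasing function $\chi$ equal to $1$ on $(-\infty,\eps/2]$ and to $0$ on $[\eps,\infty)$. Given $(Z_j)_1^n$, mark each index $j$ independently with probability $1-\chi(Z_j)$. Let $N$ be the number of marked indices and $N_k$ the number of marked indices other than $k$, so that
\begin{equation}\label{partition}
1=\one_{\{N=0\}}+\sum_{k=1}^n\frac{\one_{\{k\text{ is marked}\}}}{1+N_k}
\end{equation}
Set $S_k=S-Z_k$, $Y_k=Y-b_kZ_k$, and
\[
\Phi_k(x,y)=-\frac{\partial}{\partial x}\left[(b_kx+y)^2(1-\chi(x))g_k(x)\right],\qquad I_k(t)=\E\frac{\Phi_k(t-S_k,Y_k)}{1+N_k}
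\]
Multiply (\ref{partition}) by $Y^2\varphi'(S)$ and take expectations. In the $k^{th}$ term, integrate by parts in the variable $Z_k$ with the other variables and marks held fixed. The result is
\begin{equation}\label{split}
\E\left[Y^2\varphi'(S)\right]=\E\left[Y^2\varphi'(S);N=0\right]+\int_1^2\varphi(t)\sum_{k=1}^nI_k(t)\,dt
\end{equation}
The order of integration may be changed because, as the next proof shows, the negative part of $\Phi_k(t-S_k,Y_k)$ has bounded expectation for $t\in[1,2]$.

\subsection{At least one large summand (direct approach)}

\begin{lemma}\label{marked}
For all $t\in[1,2]$, $\sum_{k=1}^nI_k(t)\geq c_\eps(W+\Lambda B)$.
\end{lemma}

\begin{proof}
Fix $k$. For $x\geq1/2$, the bound $-g_k'(x)\geq(q+1)g_k(x)/x$ gives
\begin{equation}\label{form}
\Phi_k(x,y)\geq g_k(x)\left[(q-1)b_k^2x+2qb_ky+(q+1)\frac{y^2}{x}\right]\geq-\frac{b_k^2xg_k(x)}{q+1}
\end{equation}
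The quadratic form in brackets is indefinite, but its diagonal coefficients are positive because $q>1$, and the middle term will nearly average to zero. For $x<1/2$ we have $|\Phi_k(x,y)|\leq C_\eps p_k(b_k^2+y^2)\one_{\{x>0\}}$ by (\ref{dens}). So in all cases
\begin{equation}\label{crude}
\Phi_k(t-S_k,Y_k)\geq-C_\eps p_k\left(b_k^2+Y_k^2\one_{\{1/2\leq S_k\leq2\}}\right)
\end{equation}

Let $\bar Z_j=Z_j\one_{\{|Z_j|\leq\eps/2\}}$, $\bar S=\sum_{j\neq k}\bar Z_j$ and $\bar Y=\sum_{j\neq k}b_j\bar Z_j$. We have $|\E\bar Z_j|\leq\E|Z_j-\bar Z_j|\leq C_\eps v_j$ and $\E\bar Z_j^2\leq v_j$. By (\ref{a5}) with $y=r=2a_j/\eps$, $\mathrm{Var}(\bar Z_j)\geq c_\eps v_j$. Since $(\sum|b_j|v_j)^2\leq VB$,
\begin{equation}\label{mom}
\E\bar S^2\leq C_\eps V,\qquad|\E\bar Y|\leq C_\eps\sqrt{VB},\qquad c_\eps(B-b_k^2V)\leq\E\bar Y^2\leq C_\eps B
\end{equation}
The upper bounds remain true if terms are omitted from the sums. Let
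\[
A=\left\{|\bar S|<1/2\text{ and }|Z_j|\leq\eps/2\text{ for all }j\neq k\right\}
\]
so that $\PP(A^c)\leq C_\eps V$.

\medskip

\noindent\underline{Claim:} $\E[\bar Y^2;A^c]\leq C_\eps VB$.

\noindent\underline{Proof of Claim:} By independence, $\E[\bar Y^2;|Z_j|>\eps/2]\leq C_\eps v_jB$ for each $j\neq k$. It remains to bound $\E[\bar Y^2\zeta(\bar S)]$, where $\zeta$ is a fixed smooth function with $\one_{\{|x|\geq1/2\}}\leq\zeta(x)\leq\one_{\{|x|\geq1/4\}}$. Expand the square. The diagonal terms satisfy
\[
\E[\bar Z_j^2\zeta(\bar S)]\leq v_j\PP\{|\bar S-\bar Z_j|\geq1/8\}\leq C_\eps Vv_j
\]
The operator $T_jh(x)=\E[\bar Z_jh(x+\bar Z_j)]$ commutes with differentiation and satisfies $\|T_jh\|_\infty\leq C_\eps v_j(\|h\|_\infty+\|h'\|_\infty)$. So for $j\neq l$,
\[
|\E[\bar Z_j\bar Z_l\zeta(\bar S)]|\leq\|T_jT_l\zeta\|_\infty\leq C_\eps v_jv_l
\]
Summing these bounds proves the claim.

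\medskip

On $A$ we have $N_k=0$, $S_k=\bar S$, $Y_k=\bar Y$ and $1/2\leq t-\bar S\leq5/2$. By (\ref{dens}) and (\ref{form}), on this event
\[
\Phi_k(t-S_k,Y_k)\geq cp_k(b_k^2+\bar Y^2)+2qg_k(t)b_k\bar Y-C_\eps p_k|b_k\bar Y\bar S|
\]
By (\ref{mom}) and the claim, both $|\E[\bar Y;A]|$ and $\E|\bar Y\bar S|$ are at most $C_\eps\sqrt{VB}$. The contribution of $A$ to $I_k(t)$ is therefore at least
\[
(c_\eps-C_\eps\sqrt V)\,p_k(b_k^2+B)
\]
On $A^c$ we use (\ref{crude}) and $Y_k^2\leq2\bar Y^2+2(Y_k-\bar Y)^2$. Expanding the last square, with (\ref{big}) for the diagonal terms and independence for the others,
\[
\E\left[(Y_k-\bar Y)^2;1/2\leq S_k\leq2\right]\leq C_\eps(W+\sqrt VB)+C_\eps\left(\sum|b_j|v_j\right)^2
\]
So the contribution of $A^c$ is at least $-C_\eps p_k(Vb_k^2+\sqrt VB+W)$. Now sum over $k$ and use $\Lambda W\leq VW$.
\end{proof}

\subsection{No large summand (Laplace transform approach)}

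For $z=\theta+iu$ with $\theta>0$ let $M_j(z)=\E[\chi(Z_j)e^{zZ_j}]$, and let
\begin{equation}\label{F}
F(z)=\E\left[Y^2e^{zS};N=0\right]=\sum_kb_k^2M_k''\prod_{j\neq k}M_j+\sum_{k\neq l}b_kb_lM_k'M_l'\prod_{j\neq k,l}M_j
\end{equation}
Since $|M_j''(z)|\leq M_j''(\theta)$, $|F(z)|$ is at most
\begin{equation}\label{Fbound}
\left[\sum_jb_j^2M_j''(\theta)+\Big(\sum_j|b_j|\left(|M_j'(\theta)|+|u|M_j''(\theta)\right)\Big)^2\right]\max_{k,l}\prod_{j\neq k,l}|M_j(z)|
\end{equation}
where $k=l$ is allowed. We use the following abbreviations, all of which depend on $\theta$:
\[
\eta_j=\theta^{L+3}e^{\eps\theta}p_j\hspace{1.2cm}\gamma_j=v_j(\theta)+\eta_j\hspace{1.2cm}\rho_j(u)=\frac{|M_j(\theta+iu)|}{M_j(\theta)}
\]

\begin{lemma}\label{transform}
Let $\theta\geq2/\eps$. For every $j$,
\begin{equation}\label{m1}
|M_j(z)|\leq\frac{Ce^{\eps\theta}}{1+v_j|u|},\qquad|M_j'(\theta)|\leq C\theta e^{\eps\theta}v_j,\qquad M_j''(\theta)\leq e^{\eps\theta}v_j
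\end{equation}
If in addition $\theta a_j\leq r_0$ and $\eta_j\leq1$, then for $|u|\leq\theta$,
\begin{equation}\label{m2}
|M_j(z)-1|+\sum_{m=1}^3\theta^m|M_j^{(m)}(z)|\leq C_1\gamma_j,\qquad\rho_j(u)\leq\exp\left(-cu^2\theta^{-2}v_j(\theta)\right)
\end{equation}
and for $|u|\geq\theta$,
\begin{equation}\label{m3}
\rho_j(u)\leq\exp(-cv_j(\theta)),\qquad\rho_j(u)\leq\left(1+ce^{-\eps\theta}v_j|u|\right)^{-1}
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z_j$. The function $\chi(x)e^{\theta x}$ is bounded by $e^{\eps\theta}$ and has total variation at most $2e^{\eps\theta}$. The supremum and the total variation of $g_j$ are at most $L/a_j\leq C/v_j$. So $|M_j(z)|\leq e^{\eps\theta}\min\{1,C/(v_j|u|)\}$. The other two bounds in (\ref{m1}) follow from $\E Z=0$ and
\[
|\chi(Z)e^{\theta Z}-1|\leq C\theta e^{\eps\theta}\min\{|Z|,1\},\qquad Z^2\chi(Z)e^{\theta Z}\leq e^{\eps\theta}\min\{Z^2,1\}
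\]
Let $|u|\leq\theta$, and note that $\chi=1$ on $(-\infty,1/\theta]$. Each of
\[
|\chi(Z)e^{zZ}-1-zZ|,\qquad\theta|Z|\,|\chi(Z)e^{zZ}-1|,\qquad|\theta Z|^m\chi(Z)e^{\theta Z}\quad(m=2,3)
\]
is at most $C\min\{\theta^2Z^2,\theta|Z|\}+\theta^3e^{\eps\theta}\one_{\{Z>1/\theta\}}$. Taking expectations and using (\ref{a4}) and (\ref{basic}) gives the first part of (\ref{m2}). In particular $M_j(\theta)\leq C$, and also $M_j(\theta)\geq e^{-1}\PP\{|Z|\leq1/\theta\}\geq c$.

If $Z'$ is an independent copy of $Z$ then for all $u$,
\[
M_j(\theta)^2-|M_j(z)|^2\geq e^{-2}\,\E\left[1-\cos(u(Z-Z'));\,|Z|,|Z'|\leq1/\theta\right]
\]
By (\ref{a5}) this gives the second part of (\ref{m2}), as well as $\rho_j(u)\leq\exp(-cv_j(|u|))$ for $|u|\geq\theta$. The first part of (\ref{m3}) follows. For the second, set $y=v_j|u|$. By (\ref{a2}) and (\ref{a3}), $v_j(|u|)\geq c\min\{1,y\}$. By (\ref{m1}), $\rho_j(u)\leq H/y$ with $H=Ce^{\eps\theta}\geq1$. If $y\geq2H$ then $H/y\leq(1+y/(2H))^{-1}$. If $y<2H$ then $\rho_j(u)\leq\exp(-cy/(2H))\leq(1+cy/(2H))^{-1}$.
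\end{proof}

\medskip

We now show that the unmarked part of (\ref{split}) is either negligible, or has the required sign up to a negligible error.

\begin{lemma}\label{unmarked}
If $\eps=\eps(q,L)$ is small enough, then $\E[Y^2\varphi'(S);N=0]\geq-o(W+\Lambda B)$.
\end{lemma}

\begin{proof}
If $n\leq6$ then $S<1$ on $\{N=0\}$ and the expectation is zero. So let $n\geq7$. By (\ref{F}) and the bounded variation of the $g_j$, for fixed $\theta>0$ the function $F(\theta+iu)$ decays at least as fast as $|u|^{-5}$. By Fourier inversion, the measure $\E[Y^2;N=0,S\in dt]$ has a continuously differentiable density, whose derivative is $-I_0(t)$, where
\begin{equation}\label{inv}
I_0(t)=\frac1{2\pi}\int_{-\infty}^\infty ze^{-tz}F(z)\,du\hspace{1cm}(z=\theta+iu)
\end{equation}
and $\theta>0$ is arbitrary. Since $\E[Y^2\varphi'(S);N=0]=\int\varphi I_0$, it suffices to bound $I_0(t)$ from below for each $t\in[1,2]$.

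Relabel so that $v_1\geq\dots\geq v_n$, and set
\[
\tau=\sum_{j>6}v_j\hspace{1.2cm}\Delta=\min\{\Lambda,\tau\}\hspace{1.2cm}\lambda=40\ln(1/\Delta)
\]
Note that $\sum_{j>6}p_j\leq\Delta\leq V$. For any $k,l$ and $y\geq0$,
\begin{equation}\label{sym}
\prod_{j\neq k,l}(1+yv_j)\geq\frac{(y\tau)^5}{120}
\end{equation}
To see this, keep only the terms of degree $5$ and sum over their five indices one at a time. Each sum omits at most six of the $v_j$, so it is at least $\tau$.

\medskip

\noindent\underline{Case I:} $C_1\sum_{j>6}v_j(\lambda)\leq\lambda/2$.

Take $\theta=\lambda$ in (\ref{inv}). For $j>6$ we have $\lambda a_j\leq C\lambda\Delta^{1/L}=o(1)$ by (\ref{basic}), and $\sum_{j>6}\eta_j\leq\lambda^{L+3}\Delta^{1-40\eps}=o(1)$. So all of Lemma \ref{transform} applies to these indices, and the product of any subfamily of $(M_j(\lambda))_{j>6}$ is at most $Ce^{\lambda/2}$. Use (\ref{m1}) for the first six factors and for the bracket in (\ref{Fbound}). This gives
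\[
|F(z)|\leq CB|z|^2e^{8\eps\lambda+\lambda/2}
\]
When $|u|\geq\lambda$, (\ref{m1}), (\ref{m3}) and (\ref{sym}) allow us to multiply the right side by $C(e^{-\eps\lambda}\tau|u|)^{-5}$. Hence
\[
|I_0(t)|\leq CB\lambda^4\tau^{-5}e^{13\eps\lambda-\lambda/2}\leq CB\Delta^{-5}e^{-\lambda/4}=CB\Delta^5=o(\Lambda B)
\]

\medskip

\noindent\underline{Case II:} $C_1\sum_{j>6}v_j(\lambda)>\lambda/2$.

Since $v_j(\lambda)\leq\lambda^2v_j$, we have $\tau\geq c/\lambda>\Delta$. So $\Lambda=\Delta=e^{-\lambda/40}$. Set $\theta_1=2/\eps$ and $\Theta=\lambda/(80\eps)\geq\lambda$. For all $\theta\in[\theta_1,\Theta]$,
\[
\theta a_j\leq C\Theta\Lambda^{1/L}=o(1),\qquad v_j(\theta)\leq C\theta a_j,\qquad\sum_{j=1}^n\eta_j\leq\Theta^{L+3}\Lambda^{1/2}=o(1)
\]
So Lemma \ref{transform} applies to every index, and $|M_j(z)-1|\leq1/2$ for $|u|\leq\theta$. Let $K_j=\ln M_j$ (principal branch) and $K=\sum K_j$. By (\ref{m2}), for $|u|\leq\theta$,
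\begin{equation}\label{cum}
|K_j^{(m)}(z)|\leq C\theta^{-m}\gamma_j\quad(0\leq m\leq3),\qquad K_j''(\theta)\geq c\theta^{-2}v_j(\theta)
\end{equation}
The last inequality comes from letting $u\rightarrow0$ in the bound for $\rho_j(u)$.

\medskip

\noindent\underline{Claim 1:} If $\eps$ is small enough, there exists $\theta\in[\theta_1,\Theta]$ with $K'(\theta)=t$. It satisfies
\[
\theta\geq c/V,\qquad c\theta\leq V(\theta)\leq C\theta,\qquad K(\theta)-t\theta\leq-c\theta
\]

\noindent\underline{Proof of Claim 1:} By (\ref{cum}), $K$ is convex on $[\theta_1,\Theta]$, and both $K(\theta_1)$ and $K'(\theta_1)$ are $o(1)$. Also
\begin{equation}\label{Kprime}
c\frac{V(\theta)}{\theta}-o(1)\leq K'(\theta)\leq C\frac{V(\theta)}{\theta}+o(1)
\end{equation}
The upper bound holds throughout $[\theta_1,\Theta]$. The lower bound holds for $\theta\geq2\theta_1$, by integrating $K''$ over $[\theta/2,\theta]$ and using $V(\theta/2)\geq V(\theta)/4$. By (\ref{a3}) and the assumption of Case II,
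\[
V(\Theta)/\Theta\geq c(\Theta/\lambda)^{q-1}V(\lambda)/\lambda\geq c\eps^{1-q}
\]
So $K'(\Theta)>2$ if $\eps$ is small, and a solution $\theta$ exists. The upper bound in (\ref{Kprime}) gives $c\theta\leq V(\theta)\leq\theta^2V$, so $\theta\geq c/V$. The lower bound then gives $V(\theta)\leq C\theta$. By (\ref{a3}) and (\ref{Kprime}), $K'(c_2\theta)\leq Cc_2^{q-1}+o(1)\leq1/2$ for a small constant $c_2$. Since $\theta$ minimizes $x\mapsto K(x)-tx$,
\[
K(\theta)-t\theta\leq K(c_2\theta)-c_2\theta\leq o(1)-c_2\theta/2
\]
This proves Claim 1.

\medskip

Fix this $\theta$, so that $1/\theta=o(1)$, and define
\[
\sigma^2=K''(\theta),\qquad\mu=\sum b_jK_j'(\theta),\qquad\beta=\sum b_jK_j''(\theta),\qquad D=\sum b_j^2K_j''(\theta)
\]
\[
\Gamma=\theta^{-2}\sum b_j^2\gamma_j,\qquad R=\sum b_j^2\eta_j,\qquad\kappa=\frac{\theta e^{K(\theta)-t\theta}}{\sigma\sqrt{2\pi}}
\]
By (\ref{cum}), Claim 1 and the Cauchy--Schwarz inequality,
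\begin{equation}\label{sizes}
\frac c\theta\leq\sigma^2\leq\frac C\theta,\qquad\sum\gamma_j\leq C\theta,\qquad\sum|b_j|\gamma_j\leq C\theta^{3/2}\sqrt\Gamma,\qquad\frac{\beta^2}{\sigma^2}\leq D\leq C\Gamma
\end{equation}
Let $D^\perp=D-\beta^2/\sigma^2\geq0$.

\medskip

\noindent\underline{Claim 2:} If $\eps$ is small enough, $I_0(t)=\kappa\left[\mu^2+D^\perp+o(\mu^2+\Gamma)\right]$.

\noindent\underline{Proof of Claim 2:} For $|u|\leq\theta^{3/5}$, (\ref{F}) can be written as
\[
F(z)=e^{K(z)}\left[\left(\sum b_jK_j'(z)\right)^2+\sum b_j^2K_j''(z)\right]
\]
In this range Taylor's formula, (\ref{cum}) and (\ref{sizes}) give
\begin{align*}
K(z)-tz&=K(\theta)-t\theta-\sigma^2u^2/2+O(\theta^{-1/5})\\
\sum b_jK_j'(z)&=\mu+iu\beta+O(\theta^{-3/10}\sqrt\Gamma)\\
\sum b_j^2K_j''(z)&=D+O(\theta^{-2/5}\Gamma)
\end{align*}
and $z=\theta(1+O(\theta^{-2/5}))$. So the integrand in (\ref{inv}) equals
\[
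\theta e^{K(\theta)-t\theta}e^{-\sigma^2u^2/2}\left[(\mu+iu\beta)^2+D+O\left(\theta^{-1/5}(1+\sigma^2u^2)(\mu^2+\Gamma)\right)\right]
\]
Since $\sigma\theta^{3/5}\geq c\theta^{1/10}$, this range contributes $\kappa[\mu^2+D^\perp+o(\mu^2+\Gamma)]$ to (\ref{inv}).

For the remaining values of $u$, (\ref{Fbound}), (\ref{m2}) and (\ref{sizes}) give
\[
|F(z)|\leq Ce^{K(\theta)}|z|^2\,\Gamma P(u)\hspace{0.7cm}\text{where}\hspace{0.7cm}P(u)=\max_{k,l}\prod_{j\neq k,l}\rho_j(u)
\]
Recall that $V(\theta)\geq c\theta$ and that each $v_j(\theta)\leq1$. For $\theta^{3/5}\leq|u|\leq\theta$, (\ref{m2}) gives $P(u)\leq\exp(-c\theta^{1/5})$. For $|u|\geq\theta$, (\ref{m3}) gives $P(u)\leq e^{-c\theta}$. Together with (\ref{sym}) and $\tau\geq(V(\theta)-6)/\theta^2\geq c/\theta$, it also gives $P(u)\leq Ce^{5\eps\theta}\theta^5|u|^{-5}$. Taking the geometric mean of these two bounds with weights $1/10$ and $9/10$,
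\[
P(u)\leq C\theta^5e^{5\eps\theta-c\theta/10}|u|^{-9/2}
\]
If $\eps$ is small it follows that the integral of $|z|^3P(u)$ over $|u|\geq\theta^{3/5}$ is $o(1)$. These values of $u$ therefore contribute $o(\kappa\Gamma)$, which proves Claim 2.

\medskip

The form $D^\perp$ vanishes when all $b_j$ are equal, so we must still check that the main term controls the error in every direction $b$.

\medskip

\noindent\underline{Claim 3:} $\Gamma\leq C(\mu^2+D^\perp+R)$.

\noindent\underline{Proof of Claim 3:} Let $\bar b=\beta/\sigma^2$. Then
\[
D^\perp=\sum(b_j-\bar b)^2K_j''(\theta),\qquad t\bar b=\mu-\sum(b_j-\bar b)K_j'(\theta)
\]
By (\ref{cum}), the Cauchy--Schwarz inequality, $V(\theta)\leq C\theta$ and $\sum\eta_j\leq1$,
\[
|\bar b|\leq|\mu|+\frac C\theta\sum|b_j-\bar b|\left(v_j(\theta)+\eta_j\right)\leq|\mu|+C\sqrt{\theta D^\perp}+\frac C\theta\left(\sqrt R+|\bar b|\right)
\]
So $\bar b^2\leq C(\mu^2+\theta D^\perp+R)$, and $D=D^\perp+\sigma^2\bar b^2\leq C(\mu^2+D^\perp+R)$. By (\ref{cum}), $\Gamma\leq CD+R$, and Claim 3 follows.

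\medskip

Claims 2 and 3 give $I_0(t)\geq-\kappa R$. By Claim 1, $\kappa R\leq C\theta^{L+5}e^{\eps\theta-c\theta}W$, which is $o(W)$ if $\eps$ is small. Each restriction placed on $\eps$ involves only constants that depend on $q$ and $L$, so the proof is complete.
\end{proof}

\medskip

\begin{proof}[Proof of Proposition \ref{key}]
Fix $\eps$ as in Lemma \ref{unmarked}, insert Lemmas \ref{marked} and \ref{unmarked} into (\ref{split}), and take $V_0$ small enough.
\end{proof}

\subsection{Small tail probability forces small summands}

\begin{lemma}\label{lower}
For every $V_1>0$ there exists $\delta=\delta(q,L,V_1)>0$ such that $V\geq V_1$ implies $\PP\{S>1\}>\delta$.
\end{lemma}

\begin{proof}
We may take $V_1$ as small as we please. Multiplying $a$ by a number in $(0,1)$ does not increase $\PP\{S>1\}$, so we may assume that $V=V_1$. By (\ref{L1}) we then have $\PP\{S-Z_k\geq-1\}\geq1/2$ for all $k$. Let $\theta\geq1$ be a large number, depending only on $q,L,V_1$. If $\theta a_k>1$ for some $k$, then by (\ref{a1}),
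\[
\PP\{S>1\}\geq\tfrac12\PP\{X_k>2\theta\}\geq c\theta^{-L}
\]
Otherwise $v_j(\theta)\geq c\theta^qv_j$ for all $j$, by (\ref{a3}). Let $U_j=\min\{Z_j,1\}$ and $U=\sum U_j\leq S$, so that $-Cv_j\leq\E U_j\leq0$. From $e^y\geq1+y+\frac13\min\{y^2,1\}$ and $q>1$ we get, for large $\theta$,
\[
\E e^{\theta U_j}\geq1-C\theta v_j+\tfrac13v_j(\theta)\geq1+\tfrac14v_j(\theta)\geq e^{v_j(\theta)/5}
\]
and hence $\E e^{\theta U}\geq\exp(c\theta^qV_1)>2e^\theta$. In the other direction,
\[
\E e^{2\theta U_j}\leq1+4\theta^2e^{2\theta}\,\E\min\{Z_j^2,|Z_j|\}
\]
so $\E e^{2\theta U}\leq\exp(C\theta^2e^{2\theta})$. The Paley--Zygmund inequality applied to $e^{\theta U}$ now gives $\PP\{U>1\}\geq\exp(-C\theta^2e^{2\theta})$.
\end{proof}

\section{Proof of Theorem \ref{thm}\label{final}}

We first reduce to the setting of Section \ref{tools}. If $X\in\mathcal{P}(q,L)$ then $m=\E X$ satisfies $|m|\leq C$ by (P2). Fix $q'\in(1,\min\{q,2\})$. We claim that $X-m\in\mathcal{P}(q',L')$ for some $L'=L'(q,L)$. Condition (P1) is unchanged, and (P3) holds because $x/(x+m)\rightarrow1$ as $x\rightarrow\infty$, uniformly for $|m|\leq C$. As for (P2), if $x\geq2|m|+2$ and $s\geq4$ then
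\[
\PP\{|X-m|>sx\}\leq\PP\{|X|>sx/2\}\leq L(s/4)^{-q}\,\PP\{|X|>2x\}\leq Cs^{-q}\,\PP\{|X-m|>x\}
\]
The case $s<4$ is trivial. For $1\leq x\leq2|m|+2$ we use $\PP\{|X-m|>x\}\geq c$ and $\PP\{|X-m|>s\}\leq Cs^{-q}$. The same argument applies to $-X$ when $-X\in\mathcal{P}(q,L)$. Centering changes $Q_\delta$ by a linear function, so, keeping the cone $\mathcal{C}$ fixed, we may assume that $1<q<2$ and $\E X_j=0$.

The results of Section \ref{tools} apply to any nonzero $a\in\mathcal{C}$, after omitting the indices with $a_j=0$ and replacing $(a_j,X_j)$ with $(-a_j,-X_j)$ when $a_j<0$. Write
\[
\mathcal{V}(a)=\sum_{j=1}^n\E\min\{a_j^2X_j^2,1\}
\]
and let $\delta_0$ be the number given by Lemma \ref{lower} for $V_1=V_0/2$.

Let $a\neq a'$ be points of $\mathcal{C}$ with $\Pi(a),\Pi(a')\leq\delta_0$. Set $d=a'-a$ and $a(s)=a+sd$ for $s\in[0,1]$. Since $|a_j(s)|\leq\max\{|a_j|,|a_j'|\}$, Lemma \ref{lower} gives
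\[
\mathcal{V}(a(s))\leq\mathcal{V}(a)+\mathcal{V}(a')\leq V_0
\]
Let $\varphi$ be a smooth probability density supported in $[1,2]$, with distribution function $H$. Set $S(s)=\sum a_j(s)X_j$, $Y=\sum d_jX_j$ and $G(s)=\E H(S(s))$. Since $\E|Y|<\infty$, $G'(s)=\E[Y\varphi(S(s))]$. Moreover
\[
\int_0^1Y^2|\varphi'(S(s))|\,ds\leq|Y|\int_{\R}|\varphi'|
\]
So by Fubini's theorem $G'$ is absolutely continuous, and $G''(s)=\E[Y^2\varphi'(S(s))]$ for almost every $s$.

For all but finitely many $s$, $a_j(s)=0$ implies $d_j=0$. For such $s$, Proposition \ref{key} with $b_j=d_j/a_j(s)$ gives
\[
\E\left[Y^2\varphi'(S(s))\right]\geq w(s):=c\sum_{j:\,d_j\neq0}\frac{d_j^2}{a_j(s)^2}\,\PP\{a_j(s)X_j>1\}>0
\]
Consequently, for $0<s<1$,
\[
(1-s)G(0)+sG(1)-G(s)\geq\int_0^1\min\{r(1-s),s(1-r)\}\,w(r)\,dr>0
\]
The integral does not depend on $\varphi$. As the support of $\varphi$ shrinks to the point $1$, $G(s)\rightarrow\Pi(a(s))$ for every $s$. Therefore
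\begin{equation}\label{strict}
\Pi((1-s)a+sa')<(1-s)\Pi(a)+s\Pi(a')
\end{equation}
which proves the last assertion of the theorem.

Now let $0<\delta\leq\delta_0$ and let $a,a'\in\mathcal{C}$ be arbitrary nonzero vectors, the zero case being trivial. For large $r$ we have $\mathcal{V}(ra)\geq V_0/2$ and so $\Pi(ra)>\delta_0$. Thus $t=Q_\delta(a)$ is positive, and likewise $t'=Q_\delta(a')$. By the definition of the quantile, $\Pi(a/t)\leq\delta$ and $\Pi(a'/t')\leq\delta$. If $a/t=a'/t'$ then (\ref{sub}) holds with equality, by homogeneity. Otherwise apply (\ref{strict}) to
\[
\frac{a+a'}{t+t'}=\frac{t}{t+t'}\cdot\frac at+\frac{t'}{t+t'}\cdot\frac{a'}{t'}
\]
to get $\PP\{\sum(a_j+a_j')X_j>t+t'\}<\delta$. This sum has no atom at $t+t'$, so $Q_\delta(a+a')<t+t'$. The theorem is proved.

\end{document}
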